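# The Travelling Agent Problem for Teams: An Approximation Scheme for Any Number of Agents on Tree-Like Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of identical agents is sent into a network to perform a task. An attempt at site i takes time t_i and succeeds with probability p_i, independently of the other sites. We seek itineraries that minimize the expected time until the outcome is known at home. Moizumi and Cybenko solved this problem for one agent and a fixed number of subnetworks, and called for an extension to several agents.

We give a deterministic polynomial time approximation scheme for undirected networks that consist of a tree and a fixed number of extra links. The number of agents, their starting points, the number of subnetworks and the depth of nesting are all unrestricted. The method also gives approximation schemes for the weighted multi-depot k-travelling repairmen problem on these networks, with k part of the input, and for total weighted completion time on identical parallel machines with sequence-independent family setup times.

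We also answer Moizumi and Cybenko's open question on deadlines. Unless P = NP, the expected time under hard deadlines cannot be minimized in pseudo-polynomial time, or approximated within any polynomial factor in polynomial time, even for one agent. On our networks, however, a team can come within a factor 1−ε of the best probability of success if the deadlines are relaxed by a factor 1+ε.

## 1 Introduction

A group of friends needs one copy of an out-of-print book. The shops that might have it are grouped into streets, the streets into districts and the districts into towns. The friends know how likely each shop is to have the book and how long it takes to search. Sending everyone to the most promising district gets it searched quickly, but each of them then pays for the journey. Sending them to different districts saves travel, but some of them will search poor shops while good ones wait. How should they divide the work?

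For a single shopper this is the Travelling Agent Problem of Moizumi and Cybenko [MC]. In their setting the shopper is a mobile program, the shops are servers and the districts are subnetworks. They proved the general problem NP-complete and solved the case of constant latencies by sorting. For subnetworks they gave a dynamic program whose running time is exponential in the number of subnetworks. They named several agents as a needed extension, and they left open the minimization of expected time under deadlines.

We study the following formulation.

> **The Team Travelling Agent Problem** – We are given a connected undirected network with a latency on each link, a home vertex s_0, and k identical agents, each with its own starting vertex. There are n sites, located at vertices. Site i has a compute time t_i, a release time r_i and a success probability p_i, and successes are independent. A *plan* assigns each site to an agent and gives it an uninterrupted service interval of length t_i, beginning no earlier than r_i. An agent must have time to reach its first site and to travel between consecutive sites. An agent goes home by a shortest path as soon as it succeeds or exhausts its sites. The search ends when a successful agent reaches home or, if all sites fail, when all agents that were given sites are home. The problem is to find a plan that minimizes the expected duration of the search.

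Three remarks on this definition are in order.

- Latencies and times are nonnegative integers and probabilities are rational, all written in binary. The agents are listed individually and do not communicate.
- With one agent starting at s_0 and no release times, the objective is that of [MC].
- A subnetwork with constant internal latency is a star. More generally, suppose that subnetworks are nested, and that the latency between two sites is determined by the smallest subnetwork containing both and grows with that subnetwork. Then the latencies are distances in a tree. A fixed number of extra links allows such trees to hang from an arbitrary backbone of fixed size.

Our main result is a polynomial time approximation scheme (PTAS) for networks that are a tree plus a fixed number of extra links.

The closest earlier work concerns deterministic routing. Sitters [S] gave a PTAS for the travelling repairman problem on trees and in the plane, which extends to a fixed number of repairmen. For an arbitrary number of repairmen, constant factors are known in general metrics [PS]. Becker and Paul [BP] gave a PTAS for the makespan of arbitrarily many vehicles on a tree with a fixed number of depots. There every client is served and only the final time matters. Here we must choose which sites to serve early, and control the progress of the whole team at all times. Without travel, schemes for any number of identical machines are classical [A]. For one agent in a general metric, Jiang, Li, Liu and Singla [JLLS] give a constant factor for the related stochastic k-TSP.

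We borrow the decomposition into time scales from [S]. Handing small subtrees from one vehicle to another is an idea of [BP], and the rounding step is that of [LST, ST]. The new ingredient is Theorem 2, which describes a team of any size by a constant number of counters at each vertex. Each route is reduced to a bounded number of stops. The time an agent spends on small detours is issued as tokens, which are pooled as they move up the tree.

Section 2 proves the main theorem and derives its consequences for routing and scheduling. Section 3 treats deadlines, and Section 4 concludes.

## 2 The Team Travelling Agent Problem

Let C_i be the time at which a plan finishes site i, and let d_i be the latency from that site to s_0. Put

$$S(y)=\{i : C_i+d_i\le y\}.$$

By the triangle inequality, C_i+d_i does not decrease along an itinerary. The duration of the search is therefore the least C_i+d_i over the sites that would succeed, or the greatest C_i+d_i if there is none. Its expectation is

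$$\int_0^\infty \varphi(S(y))\,dy, \tag{1}$$

where φ(S) = 0 if S contains all sites and φ(S) = ∏_{i∈S}(1−p_i) otherwise.

**Assumption 1** *The network consists of a spanning tree and at most b extra links, where b is a constant.*

**Theorem 1** *Under Assumption 1, for every fixed ε > 0, a deterministic polynomial time algorithm finds a plan whose expected duration is at most 1+ε times the minimum. The degree of the polynomial depends only on ε and b.*

We first solve a routing problem with a bounded horizon, and then combine horizons of increasing length.

### 2.1 A Single Time Scale

A *partial plan* serves only some of the sites. Divide a horizon H into Q equal *phases*. A *labelled plan* is a partial plan with a label q(i) ∈ {1,…,Q} for each site it serves. Given vectors a(i,q), its *value* is the sum of a(i,q(i)) over these sites. If all C_i ≤ H, the *natural label* of site i is max(1, ⌈QC_i/H⌉).

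**Theorem 2** *Fix b, a dimension ν and an integer Q ≥ 3. Given an instance satisfying Assumption 1, a rational H > 0 and nonnegative integer vectors a(i,q) of dimension ν, we can compute a list of labelled plans with the following properties.*

*(a) Every listed plan has C_i ≤ (q(i)+3)H/Q for each site it serves.*

*(b) If a partial plan has all C_i ≤ H, then its value under the natural labels equals the value of some listed plan.*

*The running time is polynomial in the input length and the largest entry of the vectors.*

**Outline of the proof** – We define a relaxed kind of plan, called a sketch. Assertion 1 turns a plan into a sketch of the same value. Assertion 2 turns a sketch into a slightly slower plan of the same value. Assertion 3 finds all values of sketches by dynamic programming.

We use the following result twice.

**Rounding Lemma** [LST, ST] *Suppose that items of size at most s are assigned fractionally to agents. In polynomial time each item can be given wholly to an agent that held a positive fraction of it, so that no agent's load grows by more than s.*

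**Proof of Theorem 2** – Scale time so that H = 1, and put

$$\gamma=\frac1{16(b+1)Q^2},\qquad \delta=\frac{\gamma}{32Q},\qquad \eta=\frac{\delta}{56Q}.$$

Root the spanning tree. By adding links of latency zero, arrange that every vertex has at most two children, and that each site and each agent's starting point has a leaf of its own. Write dist for distance in the tree. The *level* of a vertex v is lev(v) = ⌊dist(root,v)/η⌋. A vertex counts as its own ancestor and descendant. Site i is *ready* for phase q if r_i+t_i ≤ q/Q.

*Pieces.* Hang a fictitious edge, called a *stub*, below each site. An *edge* will mean a stub or a link of the tree. The *cost* of the stub of site i is t_i, and the cost of a tree link is twice its latency.

Let ξ be η divided by the number of edges. The *rounded cost* of an edge is the least multiple of ξ strictly greater than its cost. Rounding adds at most η to the cost of any set of edges.

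A *piece* is given by a vertex v, its *top*, and a nonempty set of sites that are descendants of v. Its edges are the stubs of these sites and the tree links joining them to v. An agent at v can serve these sites and return to v in time equal to the cost of the piece.

*Templates.* A template describes a route with *stops* 0,1,…,M, where M ≤ 4/δ. Each stop j has a level λ_j. Each stop j ≥ 1 also has the following data.

- A phase q_j, nondecreasing in j.
- A kind. It is either a *site stop*, with an allowance θ_j, or a *passing stop*, with θ_j = 0.
- A budget β_j. Both θ_j and β_j are nonnegative multiples of η.
- A *step* from stop j−1, which takes one of two forms. A *tree step* specifies an integer μ_j ≤ min(λ_{j−1},λ_j) and has length σ_j = (λ_{j−1}+λ_j+2−2μ_j)η. A *link step* names an oriented extra link whose ends have levels λ_{j−1} and λ_j, and σ_j is the latency of that link.

Every phase that occurs must contain a site stop, and the first of these is its *leading stop*. The stops of a phase that precede its leading stop have budget zero. At most 2b stops of the phase after its leading stop are reached by link steps.

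Define nominal times by e_0 = 0 and

$$e_j=\begin{cases}\max\{e_{j-1}+\sigma_j+\theta_j,\;q_j/Q\}+\beta_j&\text{if stop } j \text{ is leading,}\\ e_{j-1}+\sigma_j+\theta_j+\beta_j&\text{otherwise.}\end{cases}$$

The last requirement on a template is that

$$e_j\le (q_j+2)/Q\qquad\text{for all } j\ge1. \tag{2}$$

A *placement* of a template for an agent puts each stop j at a vertex x_j. It must satisfy four local conditions:

- lev(x_j) = λ_j.
- x_0 is the agent's starting point.
- A site stop j is at a site i that is ready for phase q_j and has t_i ≤ θ_j.
- The two stops of a link step are at the corresponding ends of its link.

In addition, for each tree step, the lowest common ancestor of x_{j−1} and x_j must have level at least μ_j. This gives dist(x_{j−1},x_j) ≤ σ_j.

*Tokens.* A placed stop j issues β_j/ξ tokens of phase q_j. Such a token is *valid* at v if v is an ancestor of x_j and lev(v) ≥ λ_j − 3γ/η. Note that 3γ/η is an integer.

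*Sketches.* A sketch consists of a placed template for each agent and a family of pieces for each phase, subject to three conditions.

1. The pieces of phase q are edge-disjoint, each has rounded cost at most 4γ, and their sites are ready for phase q.
2. No site occurs more than once among all the site stops and pieces.
3. A piece of phase q with rounded cost c is paid for by c/ξ tokens of phase q that are valid at its top. No token is spent twice.

Several agents may share the payment for a piece. Label each site of a sketch by the phase in which it occurs, and define the value as for plans.

**Assertion 1** – *For every partial plan with all C_i ≤ 1 there is a sketch with the same sites and with the natural labels.*

Every site is ready for the phase given by its natural label, since r_i+t_i ≤ C_i.

**Step 1 – Choosing the stops.** Consider an agent and a phase q in which it finishes at least one site. Let f_q and c_q be the finishing times of the first and last such sites. Then

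$$(q-1)/Q\le f_q\le c_q\le q/Q.$$

The first site becomes the leading stop. The agent reaches it by a simple shortest path from its last site in an earlier phase, or from its starting point. Put passing stops of phase q at both ends of each extra link on this path. Including the leading stop, this creates at most 2b+1 stops.

Now consider the agent's walk from the first site of the phase to the last. Whenever a link is traversed three or more times, delete two of the traversals. Connectivity and degree parities are preserved. By Euler's theorem the remaining traversals form a walk with the same ends and the same vertices, which uses each link at most twice.

Serve the other sites of the phase along this walk, without waiting and ignoring release times. The result is a sequence of *moves*, each a link traversal or a service, of total duration at most c_q−f_q.

Cut this sequence into segments as follows. A traversal of an extra link forms a segment by itself, and so does any move longer than δ. In each remaining stretch, end a segment as soon as its duration exceeds δ or the stretch ends. Call these latter segments *short*. Each lasts at most 2δ.

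Put a stop at the end of every segment. It is a site stop if the segment is a single service longer than δ, and a passing stop otherwise. Over all phases the agent has at most 1/δ+2bQ segments that are not short. It has at most Q more stretches than that, and at most 1/δ short segments longer than δ. Hence it has at most 3/δ+(4b+1)Q segments.

The *surplus* of a short segment from x to x′ consists of the stubs of the sites it serves and the links it uses outside the tree path from x to x′. Each such link is traversed at least twice, so

$$\operatorname{dist}(x,x')+\text{cost of the surplus}\le\text{duration of the segment}. \tag{3}$$

Every edge of the surplus costs at most 2δ ≤ γ. Every connected component of the surplus contains a vertex of the path from x to x′.

**Step 2 – Redistributing the surplus.** Let U_q be the union of the surpluses of all agents in phase q. Give each edge of U_q an *owner*, namely one agent in whose phase q surplus it lies.

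We split U_q into connected, edge-disjoint *parts*. A component of cost at most 3γ is a single part. A more expensive component is cut into *large* parts, of cost between γ and 3γ, by a standard procedure (compare [E]).

While the remainder costs more than 3γ, take a lowest vertex below which its edges cost at least γ. This vertex has at most two branches, each of cost less than 2γ. If one of them costs at least γ, remove it. Otherwise remove both together. The removed part costs between γ and 2γ, and the remainder is connected and costs more than γ.

Assign each part fractionally to the agents, in proportion to the cost of the edges they own in it. A part of cost zero goes to any of its owners. Apply the Rounding Lemma. Each agent now holds only parts in which it owns an edge. Their total cost exceeds the cost of its surpluses in phase q by at most 3γ.

**Step 3 – Charging parts to stops.** Suppose an agent holds a part P. Then P contains an edge from the surplus of one of its short segments, say from x to x′.

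If P is a whole component of U_q, it contains a whole component of that surplus. It therefore contains a vertex z of the path from x to x′. This vertex is an ancestor of x or of x′, at distance at most 2δ. Charge P to that stop.

If P is large, let z be the upper end of the edge in question. The segment visits z, so dist(x,z) ≤ 2δ. Insert a passing stop at z between x and x′, and charge P to it. By the triangle inequality through x, the insertions lengthen the route by at most 4δ each.

Over all phases an agent holds parts of total cost at most 1+3γQ ≤ 2, so it has at most 2/γ insertions. Its number of stops therefore satisfies

$$M\le 3/\delta+(6b+2)Q+2/\gamma\le 4/\delta.$$

In both cases the highest vertex of P is an ancestor of z at distance at most 3γ/2. It is thus an ancestor of the charged stop at distance at most 3γ, and the tokens of that stop are valid there.

Replace P by the piece with this top and with the sites whose stubs lie in P. If there are no such sites, discard P. The piece uses only edges of P, so its rounded cost is at most 3γ+η ≤ 4γ.

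Let β_j be the total rounded cost of the pieces charged to stop j, rounded up to a multiple of η. At a site stop, let θ_j be the compute time rounded up in the same way. For a tree step, let μ_j be the level of the lowest common ancestor. Only (2) remains to be checked.

**Step 4 – Nominal times.** We compare the nominal durations with the durations in Step 1, using (3). There are three sources of excess.

- Redistribution adds at most 3γ per phase.
- Inserted stops add at most 8δ/γ in total.
- Rounding adds at most 4η to each σ_j, η to each θ_j, η to each β_j, and η per phase to the costs of the pieces. This is at most 7ηM in total.

The total excess is at most

$$3\gamma Q+\frac{8\delta}{\gamma}+\frac{28\eta}{\delta}\le\frac{3}{16Q}+\frac1{4Q}+\frac1{2Q}<\frac1Q .$$

We claim that the last stop of phase q has nominal time at most c_q+1/Q plus the excess accumulated so far. Suppose this holds for the agent's preceding phase, which ended at time c in the original plan. For its first phase take c = 0.

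Reaching and serving the leading site takes at most f_q−c, and q/Q ≤ f_q+1/Q. So the maximum at the leading stop is at most f_q+1/Q plus the accumulated excess. The rest of the phase adds at most c_q−f_q plus its own excess. This proves the claim. Since c_q ≤ q/Q and nominal times do not decrease, (2) follows.

**Assertion 2** – *From a sketch we can compute in polynomial time a labelled plan with the same sites and labels and with C_i ≤ (q(i)+3)/Q.*

In each phase, assign each piece fractionally to the agents in proportion to the tokens they paid for it. Apply the Rounding Lemma. Each piece goes to an agent that paid for some of it. The pieces given to an agent cost at most 4γ more than the sum of its budgets in that phase.

Each agent visits its stops in order. At the leading stop of phase q it serves the site as soon as it can, and then waits until time q/Q if necessary. Because the site is ready, this is over by time max{arrival + θ_j, q/Q}. From then on every site labelled q has been released.

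The rest of the phase, beginning at the leading stop, consists of at most 2b+1 walks in the tree, separated by link steps. Let z be the highest vertex of one such walk. The walk passes through every vertex between z and any of its stops.

The top of a piece given to the agent is an ancestor of a stop that paid for it, at distance less than 3γ+η ≤ 4γ. So the top either lies on the walk containing that stop, or lies above that walk's highest vertex z, within distance 4γ of it. One climb from z and back, taking time at most 8γ, reaches all tops of the second sort for this walk. The agent serves each piece when it reaches its top.

Each phase thus adds a delay of at most 4γ+8γ(2b+1) ≤ 16(b+1)γ = 1/Q² relative to the nominal times. The accumulated delay is at most 1/Q. By (2), phase q is complete by time (q+3)/Q.

**Assertion 3** – *All values of sketches, with one sketch for each value, can be computed within the time stated in the theorem.*

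A *fragment* is a pair (τ,J), where τ is a template and J is a nonempty set of its stops. It stands for a route whose stops in J have already been placed. An *inventory* at a vertex v records:

- the number of fragments of each type (τ,J);
- the number of unspent tokens valid at v, for each phase and each level of the issuing stop;
- for each phase, the rounded costs of at most two *open* pieces reaching v, each at most 4γ;
- the value collected so far.

We build inventories from the leaves upward. Placing stop j at v is allowed when the four local conditions hold. It creates the fragment (τ,{j}) and adds the tokens of that stop.

At an agent's leaf we begin by placing stop 0 of some template. At the leaf of site i we begin with one of three choices:

- Do nothing.
- Place a site stop j there and collect a(i,q_j).
- Open a piece consisting of its stub, in a phase q for which the site is ready, and collect a(i,q).

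Other leaves begin with the empty inventory. At any vertex the following operations may then be applied repeatedly.

1. Place a passing stop of any template.
2. Replace (τ,J) and (τ,J′), where J and J′ are disjoint, by (τ,J∪J′).
3. Delete a fragment that contains all the stops of its template.
4. Unite two open pieces of the same phase.
5. Close an open piece, with its top at the current vertex, by spending the required number of tokens of its phase.

An inventory may be *lifted* to the parent u under three conditions. It has no complete fragment. It has at most one open piece in each phase. Finally, lev(u) ≥ μ_j whenever one of its fragments contains exactly one of the two stops of a tree step j.

Lifting adds the rounded cost of the link to each open piece and discards the tokens that are not valid at u. An inner vertex begins by adding together one lifted inventory from each child. At the root we accept the inventories that have no fragments and no open pieces.

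*Every accepted derivation gives a sketch.* Follow the individual fragments and tokens through the derivation, choosing arbitrarily among those of the same type. Each deleted fragment contains exactly one stop 0, so these fragments correspond to the agents.

Consider a tree step j, and let v be the vertex at which its two stops are united. If both were placed at v, then lev(v) = λ_j ≥ μ_j. Otherwise one of them was lifted to v without the other, and again lev(v) ≥ μ_j. Their lowest common ancestor is a descendant of v, so it too has level at least μ_j. The remaining conditions on a sketch are enforced directly by the rules.

*Every sketch has an accepted derivation.* At each vertex v, unite all stops of the same agent that lie in the subtree of v. Unite the open portions of the same piece, and close the pieces whose top is v, using the tokens prescribed by the sketch. These tokens are present, because they are valid at every vertex between their stop and v.

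By edge-disjointness, at most one piece per phase continues to the parent u. If exactly one stop of tree step j lies in the subtree of v, then the lowest common ancestor of its stops is an ancestor of u. Hence lev(u) ≥ μ_j, and the lift is allowed.

*There are polynomially many inventories.* By (2), the steps of a template have total length at most 2. So within a run of consecutive tree steps, all the numbers λ_j and μ_j are within 2/η of each other.

If a template has a link step, every such run contains an end of an extra link. There are therefore only a constant number of these templates.

Suppose that a template has no link step and occurs at v. Either one of its stops was placed at v, or an incomplete fragment of it was lifted to v. In the latter case some λ_j is at least lev(v) and some μ_{j′} is at most lev(v). In both cases all its levels are within 2/η of lev(v). Its other data range over sets of constant size.

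Thus only a constant number of fragment types occur at v. There are at most Q(3γ/η+1) types of token. The derivation of a sketch given above never has more than k fragments of one type or more than 2k/ξ tokens, so we impose these caps. The costs of open pieces and the coordinates of the value also have polynomial range.

The reachable inventories at each vertex can now be found by adding pairs of inventories and searching a graph of polynomial size. Back pointers recover a sketch for each accepted value.

Assertions 3 and 2 produce a list with property (a), and Assertion 1 gives property (b). Q.E.D.

### 2.2 Multiple Time Scales

**Proof of Theorem 1** – We show more generally how to minimize (1) for arbitrary nonnegative integer delays d_i and any function φ with the following two properties.

**(P1)** φ is nonnegative and computable in polynomial time. It does not increase when sites are added, and it vanishes on the set of all sites.

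**(P2)** For fixed ε ∈ (0,1], we can compute in polynomial time a list of *weightings*. Each weighting gives every site i a vector a_i of three polynomially bounded nonnegative integers. Write a(S) for the sum of a_i over S. For every set S, some listed weighting has the property that a(S′) = a(S) implies φ(S′) ≤ (1+ε)φ(S).

**Step 1 – The search objective has these properties.** Property (P1) is clear. For (P2), put ρ = 1+ε/(2n). If p_i < 1, let h_i be the integer with ρ^{−h_i−1} < 1−p_i ≤ ρ^{−h_i}. If p_i = 1, let h_i = 0. For input length N we have h_i = O(nN/ε).

Use the single weighting a_i = (1, [p_i=1], h_i), where brackets denote an indicator. Suppose that a(S′) = a(S). The first two coordinates show that φ(S′) = 0 exactly when φ(S) = 0. In the remaining case the third coordinate gives φ(S′) ≤ ρⁿφ(S) ≤ (1+ε)φ(S).

**Step 2 – Imitating the optimum up to a horizon.** Fix an optimal plan in which every service starts as early as its itinerary allows. Its finishing times are integers, and every C_i+d_i is at most

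$$Y=\max_i r_i+\sum_i t_i+n\cdot(\text{total latency of all links})+\max_i d_i .$$

Write φ\*(y) for the integrand of (1) under this plan, and OPT for its integral. For a partial plan π, let S_π(y) be the set of served sites with C_i+d_i ≤ y.

Given H and a fixed Q, we construct a polynomial list of partial plans, each finished by time 2H. One member π of the list will satisfy

$$\varphi\big(S_\pi(y+5H/Q)\big)\le(1+\varepsilon)\,\varphi^*(\min\{y,H\})\qquad\text{for all }y>0. \tag{4}$$

For a labelled plan and c = 1,…,Q, define

$$A_c=\{i : (q(i)-1)H/Q+d_i\le cH/Q\}.$$

Let A\*_c be these sets for the optimal plan, restricted to the sites with C_i ≤ H and given the natural labels. The set A\*_c contains every site with C_i+d_i ≤ cH/Q in that plan. Hence φ(A\*_c) ≤ φ\*(cH/Q).

Try every way of choosing a weighting for each c. Let a(i,q) consist of Q blocks. Block c is the vector of site i in the c-th weighting if (q−1)H/Q+d_i ≤ cH/Q, and is zero otherwise. Apply Theorem 2 with ν = 3Q, and take the union of the resulting lists.

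For the right choice of weightings, property (b) gives a listed plan π with φ(A_c) ≤ (1+ε)φ(A\*_c) for every c. By property (a), A_c ⊆ S_π((c+4)H/Q). Taking c = ⌈Q·min{y,H}/H⌉ proves (4).

**Step 3 – Joining the horizons.** Following [S], we restart the agents at widely separated times. Let m = ⌈14/ε⌉ and Q = 5·2^m. For an offset u ∈ {0,…,m−1}, put

$$H_j=2^{\,u+(j-1)m},\qquad j=0,1,\dots,J,$$

where J ≥ 1 is least with H_{J−1} ≥ Y. Then H_0 < 1 and 5H_j/Q = H_{j−1}. The number J is polynomial in the input length.

At time zero, serve all sites for which C_i+d_i = 0 is attainable. This takes no time. Round j ≥ 1 begins at time 6H_{j−1}. In it the agents execute a plan π_j from the list for horizon H_j, and then return to their starting points. The round lasts at most 4H_j, so it is over by time 6H_j. Starting a plan later does not violate any release time.

We choose π_j to be the listed plan that minimizes

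$$F_j(\pi)=\int_{8H_{j-1}}^{8H_j}\varphi\big(S_\pi(y-6H_{j-1})\big)\,dy .$$

For the plan satisfying (4), the integrand is at most (1+ε)φ\*(min{y−7H_{j−1}, H_j}). Therefore

$$F_j(\pi_j)\le(1+\varepsilon)\Big(\int_{H_{j-1}}^{H_j}\varphi^*(y)\,dy+7H_j\,\varphi^*(H_j)\Big). \tag{5}$$

If a site occurs more than once, keep its first service. Append any unserved sites after the last round. By (P1), the interval [8H_{j−1},8H_j) contributes at most F_j(π_j) to the cost (1) of the resulting plan.

By (5), F_J(π_J) = 0, so nothing is contributed after time 8H_J. The interval [0,8H_0) contributes at most 8H_0φ\*(H_0). Indeed, H_0 < 1, so every site with C_i+d_i ≤ H_0 in the optimal plan is one that we serve at time zero. The total cost is thus at most

$$(1+\varepsilon)\Big(\mathrm{OPT}+7\sum_{j\ge0}H_j\,\varphi^*(H_j)\Big).$$

**Step 4 – Choosing the offset.** As u and j vary, the numbers H_j are distinct powers of two. Since φ\* is nonincreasing,

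$$\sum_{e\in\mathbb Z}2^e\varphi^*(2^e)\le2\sum_{e\in\mathbb Z}\int_{2^{e-1}}^{2^e}\varphi^*(y)\,dy=2\,\mathrm{OPT}.$$

The best of the m offsets therefore gives cost at most (1+ε)(1+14/m)·OPT ≤ (1+ε)²·OPT. Running the algorithm with ε/3 in place of ε completes the proof. Q.E.D.

### 2.3 Extensions and Discussion

The same argument applies to deterministic routing and scheduling.

**Theorem 3** *Each of the following problems has a deterministic PTAS when the number k of agents or machines is part of the input.*

*(a) Under Assumption 1, minimize Σ w_i(C_i+d_i) for given positive weights w_i and nonnegative delays d_i. Starting points, compute times and release times are arbitrary. This includes the weighted multi-depot k-travelling repairmen problem on trees.*

*(b) Minimize the total weighted completion time of nonpreemptive jobs with positive weights and release dates on k identical machines. The jobs belong to arbitrarily many families. A machine needs a setup of length s_f whenever it begins with family f or changes to it, and a setup may be performed before the next job is released.*

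**Proof** – In (a) the objective is (1) with φ(S) = Σ_{i∉S} w_i, which satisfies (P1). For each site h, list the weighting

$$a_i=\Big(1,\;[w_i>w_h],\;[w_i\le w_h]\Big\lfloor\frac{n w_i}{\varepsilon w_h}\Big\rfloor\Big).$$

If S contains all sites, the first coordinate suffices for (P2). Otherwise choose h to be a heaviest site outside S. If a(S′) = a(S), then S′ contains every site heavier than h. The third coordinate then gives φ(S′) ≤ φ(S)+εw_h ≤ (1+ε)φ(S). So (P2) holds, and the proof of Theorem 1 applies.

For (b), double all times so that each s_f is even. Take a star with all agents at the centre. For each family f it has a link of latency s_f/2, with the jobs of that family at the far end. Give each such job the delay s_f/2, and reduce its release date by s_f/2, but not below zero.

Moving every job of family f earlier by s_f/2 is a bijection from schedules to plans. The required gap s_g between a job of family f and a job of another family g becomes (s_f+s_g)/2, which is their distance in the star. The initial setup s_g becomes s_g/2, which is the distance from the centre. Finally, C_i+d_i in the plan is the completion time in the schedule. Now apply (a). Q.E.D.

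Part (b) concerns the sequence-independent case of the family setup model of Monma and Potts [MP]. With all setups zero it recovers the identical machine result of [A]. We know of no earlier approximation scheme for either part in the generality stated.

Two strengthenings of Theorem 1 are impossible unless P = NP. With all p_i = 0 and no latencies, the problem is makespan minimization on identical machines. That problem is strongly NP-hard and has no fully polynomial scheme [GJ]. With one agent, all p_i = t_i = 0 and an arbitrary network, it is the metric Travelling Salesman Problem, which has no PTAS [PY].

## 3 The Team Travelling Agent Problem with Deadlines

**Assumption 2** *Each site i has a nonnegative integer deadline D_i. A partial plan is punctual if C_i ≤ D_i for every site it serves.*

A deadline D_0 for returning home can be included by replacing D_i with min{D_i, D_0−d_i} and deleting the sites for which this is negative.

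For one agent and constant latencies, Moizumi and Cybenko find a punctual tour with the greatest probability of success in pseudo-polynomial time. They ask whether the expected time can be minimized too, even in time polynomial in the values of the input times. The next theorem says that it cannot. It uses the classical device of separating the groups of a 3-Partition instance by jobs with tight deadlines (compare [LRB]).

**Theorem 4** *Consider one agent, zero latencies, no release times and probabilities strictly between 0 and 1. Suppose that some punctual tour visits all sites, so that these tours are exactly the punctual tours with the greatest probability of success. Minimizing the expected time among them is:*

*(a) NP-hard, even when all times and deadlines are bounded by a polynomial in the input length N;*

*(b) NP-hard to approximate within a factor 2^{N^{1−ε}}, for every fixed ε ∈ (0,1), when times are written in binary.*

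**Proof** – In 3-Partition we are given integers x_1,…,x_{3m}, strictly between B/4 and B/2, with sum mB. We must decide whether they split into m groups of sum B. This is NP-complete even when the numbers are written in unary [GJ].

Let z ∈ (0,1) be rational and let L_1,…,L_m be integers greater than mB, to be chosen below. We create two sorts of site.

- *Item* i has compute time x_i and failure probability z^{x_i}. Its deadline is the total compute time of all sites.
- *Barrier* h has compute time L_h, failure probability z and deadline hB+L_1+…+L_h.

Visiting the barriers in order, and then the items, is punctual.

Every punctual tour of all sites visits the barriers in order. To see this, suppose that barriers 1,…,h−1 precede all other barriers. If a barrier g > h preceded barrier h, then barrier h would finish no earlier than L_1+…+L_h+L_g, which is after its deadline.

It follows that the items before barrier h have total time X_h ≤ hB. Barrier h contributes L_h z^{X_h+h−1} to the expected time. Put c_h = L_h z^{h(B+1)−1}.

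If a partition exists, some punctual tour has X_h = hB for every h. Its expected time is at most

$$\sum_h c_h+mB. \tag{6}$$

If no partition exists, every punctual tour of all sites has X_h ≤ hB−1 for some h. Its expected time is at least

$$\sum_h c_h+(1/z-1)\min_h c_h. \tag{7}$$

For (a), take z = 1−1/(2m(B+1)) and L_h = 4m²(B+1)². Bernoulli's inequality gives c_h ≥ L_h/2. The last term of (7) is then at least m(B+1), so (7) exceeds (6). All times are polynomially bounded, and the probabilities have polynomially many bits.

For (b), take K = 2^s > mB, z = 1/K and L_h = K^{h(B+1)}. Then c_h = K. So (6) is at most (m+1)K, while (7) is at least K². The input length N is at most s times a fixed polynomial in mB. Choosing s to be a sufficiently large fixed power of mB makes K/(m+1) greater than 2^{N^{1−ε}}. Q.E.D.

The probability of success behaves much better, even for a team.

**Theorem 5** *Under Assumptions 1 and 2, let P\* be the greatest probability of success of a punctual partial plan. For every fixed ε ∈ (0,1), we can find in polynomial time a partial plan that succeeds with probability at least (1−ε)P\* and has C_i ≤ (1+ε)D_i for every site it serves.*

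**Proof** – The proof has three steps.

**Step 1 – Weights.** Delete the sites with p_i = 0 and those that no agent can finish on time even as its first site. If no site remains, there is nothing to do. If a remaining site has p_i = 1, serve it alone.

Otherwise put w_i = −ln(1−p_i). Fix an optimal punctual plan and let W be the total weight of its sites. Then P\* = 1−e^{−W} and W ≥ max w_i.

Let κ = ε·max w_i/(4n). By approximating the logarithms, compute nonnegative integers a_i with w_i/κ−2 ≤ a_i ≤ w_i/κ. They are at most 4n/ε. Over the sites of the optimal plan, κΣa_i ≥ (1−ε/2)W.

**Step 2 – Classes.** Choose an integer h with 7·2^{−h} ≤ ε, and let m = ⌈2h/ε⌉. Define Q, the offset u, the horizons H_j and the rounds as in Section 2.2, continuing until H_j exceeds every deadline. The sites with D_i = 0 are served at time zero.

Class j consists of the sites with 2^h H_{j−1} < D_i ≤ H_j. A site with a positive deadline belongs to no class for exactly h of the m offsets. For some offset, therefore, such sites carry at most an ε/2 fraction of the optimal plan's sum Σa_i. We try every offset.

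**Step 3 – Rounds.** Apply Theorem 2 to the sites of class j, with horizon H_j and ν = 1. Let a(i,q) = a_i if (q−1)H_j/Q ≤ D_i, and let a(i,q) = 0 otherwise. In round j, execute a listed plan of greatest value, omitting the sites that contribute zero. By property (b), its value is at least the sum of a_i over the optimal plan's sites in class j.

Each site served in this round finishes by time

$$6H_{j-1}+D_i+4H_j/Q\le D_i+7H_{j-1}\le(1+\varepsilon)D_i.$$

The classes are disjoint. For the best offset the served sites therefore have total weight at least (1−ε/2)²W ≥ (1−ε)W. By concavity, 1−e^{−(1−ε)W} ≥ (1−ε)P\*. Q.E.D.

## 4 Conclusion

On a tree with a fixed number of extra links, a team of any size can be planned in polynomial time to within any fixed accuracy, however many subnetworks there are. The same holds for the weighted latency of a fleet on such a network, and for identical parallel machines with family setups. Hard deadlines make the expected time inapproximable even for one agent, unless P = NP. Slightly relaxed deadlines still allow a nearly optimal probability of success on our networks.

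The degree of the polynomial in Theorem 1 is doubly exponential in 1/ε, so the scheme is not a practical algorithm. We do not know whether the degree can be made independent of ε. We also do not know whether the theorem extends to networks of bounded treewidth. Our proof relies on the fact that a small detour in a tree returns to the point where it began, so that any passing agent can make it.
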